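# A Sum-of-Squares Proof of the Optimal Density and Allocation in Stochastic Importance Sampling

Claude

*Autonomous unpublished manuscript*

Choe, Byon, and Chen (2015) found the input density and the allocation of replications that minimize the variance of an unbiased failure probability estimator for a stochastic simulator. They optimize the allocation, substitute the solution into the variance, and then solve a variational problem for the density. This article replaces those stages with one algebraic identity. The identity writes the variance as a constant plus expected squares, and their design makes every square vanish. The setting is the original one: the failure probability is positive, the numbers of inputs and replications are fixed, and the allocation sizes are real-valued functions of the sampled inputs. The proof uses no differentiation and no inequality beyond the nonnegativity of a square. It also gives the exact excess variance of every competing design in this setting.

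KEY WORDS: Lagrange's identity; Monte Carlo; Neyman allocation; Stochastic simulation; Variance reduction.

## 1. INTRODUCTION

A stochastic simulator can report a failure in one run and none in the next, even when its input is unchanged. An analyst who estimates a failure probability on a limited budget therefore has two decisions to make: where to sample the inputs, and how many runs to spend on each.

Choe, Byon, and Chen (2015), hereafter CBC, answered both questions in their Theorem 1, which underlies their stochastic importance sampling (SIS) approach. Let $s$ be the conditional failure probability and $N_T$ the budget. Their optimal density reweights the input density by $\sqrt{s^2+s(1-s)/N_T}$, and their optimal real-valued allocation gives more runs to inputs with smaller $s$. The problem is harder than ordinary importance sampling (IS) because all inputs share one budget. Each allocation size may depend on the whole sample, so the terms of the estimator need not be independent.

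This study proves the theorem without solving either optimization problem separately. We multiply the conditional variance by the budget, written as the sum of the allocation sizes, and expand the product. The allocation cancels from the diagonal terms, and these terms determine the density. Each off-diagonal pair is a square plus a term whose mean is the same for all designs, and these squares determine the allocation.

Section 2 discusses earlier work. Section 3 contains the complete proof. Section 4 compares it with other routes to the theorem, Section 5 checks the identity on an example, and Section 6 summarizes.

## 2. BACKGROUND AND LITERATURE REVIEW

Each decision has a classical solution when taken alone. Sample sizes proportional to weighted standard deviations form the allocation of Neyman (1934), whose optimality follows from the Cauchy–Schwarz inequality (Stuart 1954). The optimal IS density for a deterministic integrand goes back to Kahn and Marshall (1953).

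Short proofs are also known for random outputs when no allocation is chosen. Chen and Choe (2019, Lemma 1) treat one replication per input with the Cauchy–Schwarz inequality. Llorente et al. (2022) use Jensen's inequality when the noise variance is a prescribed function of the input. In both cases, the optimal reweighting is the square root of a conditional second moment. Llorente and Martino (2025) survey such results, and Beh and Morio (2026) treat vectors of expectations. These results do not apply directly to CBC's problem, where the noise variance at one input is a decision that depends on all the others.

CBC handle this dependence by first eliminating the allocation and then applying the calculus of variations. Ko and Byon (2022) continue the study of this two-level scheme, focusing on the balance between new inputs and repeated runs.

The algebra used below is old. Equation (5) is a weighted form of Lagrange's identity, and we verify it on the spot. Reading an optimal allocation from a variance decomposition is also an established idea in survey sampling; see Wright (2016), and Wright (2021) for applications of Lagrange's identity. The contribution here is the observation that one such expansion, applied to the random IS weights, certifies the density and the allocation together.

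## 3. METHODOLOGY

Section 3.1 sets up CBC's problem, and Section 3.2 proves their main theorem. Two additional consequences, which the proof does not need, appear in the supplementary materials.

### 3.1 Failure Probability Estimator and Its Variance

Let the input $\mathbf X$ have density $f$, let $Y$ be the output, and put $s(\mathbf x)=P(Y>l\mid \mathbf X=\mathbf x)$. The target is $P_T=\int sf$. We assume $P_T>0$, since otherwise CBC's density is undefined. Fix positive integers $M$ and $N_T$, and define

$$
\sigma=\sqrt{s(1-s)},\qquad h=\sqrt{s^2+\sigma^2/N_T}.
$$

A *design* has two components:

- A density $q$ that is positive almost everywhere on $\{sf>0\}$. This is the usual support condition for unbiasedness. The inputs $\mathbf X_1,\dots,\mathbf X_M$ are drawn independently from $q$.
- Allocation sizes $N_1,\dots,N_M\ge0$ that sum to $N_T$. Each is a measurable function of $(\mathbf X_1,\dots,\mathbf X_M)$.

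For integer sizes, we run $N_i$ replications at $\mathbf X_i$, all independent given the inputs, and compute

$$
\hat P_{\mathrm{SIS1}}=\frac1M\sum_{i=1}^M\left(\frac1{N_i}\sum_{j=1}^{N_i}\mathbb I\big(Y^{(i)}_j>l\big)\right)\frac{f(\mathbf X_i)}{q(\mathbf X_i)}. \tag{1}
$$

CBC's allocation assigns no runs to an input with $s=1$, so a convention is needed. We permit $N_i=0$ only if $\sigma(\mathbf X_i)=0$. The outcome is then certain, the inner average in (1) is read as $s(\mathbf X_i)$, and the ratios $a_i/N_i$ and $a_i^2/N_i$ below are read as zero.

Define

$$
(a_i,\,b_i,\,c_i)=\big(\sigma(\mathbf X_i),\,s(\mathbf X_i),\,h(\mathbf X_i)\big)\frac{f(\mathbf X_i)}{q(\mathbf X_i)},
\qquad\text{so that}\qquad c_i^2=b_i^2+\frac{a_i^2}{N_T}. \tag{2}
$$

The functions $\sigma$ and $h$ are bounded and vanish wherever $s$ does. Canceling $q$ therefore gives three finite means that do not depend on the design:

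$$
E[a_i]=A:=\int\sigma f,\qquad E[b_i]=P_T,\qquad E[c_i]=C:=\int hf>0. \tag{3}
$$

Given the inputs, the $M$ summands in (1) are independent, with means $b_i$ and variances $a_i^2/N_i$. Hence $E[\hat P_{\mathrm{SIS1}}]=P_T$. Because the $b_i$ are independent, the law of total variance shows that the variance of (1) is

$$
V=\frac1{M^2}\sum_{i=1}^M E\left[\frac{a_i^2}{N_i}+b_i^2\right]-\frac{P_T^2}{M}. \tag{4}
$$

Neither calculation uses the budget constraint. Expression (4) is CBC's equation (9). Their theorem minimizes it with the $N_i$ allowed to be real, and we do the same.

### 3.2 Stochastic Importance Sampling Method 1

Take any design and put $t_i=a_i/N_i$, so that $a_i=N_it_i$. Replace $N_T$ by $\sum_jN_j$ and separate the diagonal terms:

$$
N_T\sum_i\frac{a_i^2}{N_i}
=\sum_{i,j}N_iN_jt_i^2
=\sum_i a_i^2+\sum_{i<j}\Big\{2a_ia_j+N_iN_j(t_i-t_j)^2\Big\}. \tag{5}
$$

The last step is $t_i^2+t_j^2=2t_it_j+(t_i-t_j)^2$. Divide by $N_T$, add $\sum_i b_i^2$, and use (2):

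$$
\sum_i\left(\frac{a_i^2}{N_i}+b_i^2\right)
=\sum_i c_i^2+\frac1{N_T}\sum_{i<j}\Big\{2a_ia_j+N_iN_j(t_i-t_j)^2\Big\}. \tag{6}
$$

Every term is nonnegative, so we may take expectations even if some are infinite. By (3) and independence, $E[c_i^2]=C^2+E[(c_i-C)^2]$ and $E[a_ia_j]=A^2$ for $i<j$. Thus (4) becomes

$$
\boxed{\;V=V^*+\frac1{M^2}\sum_iE\big[(c_i-C)^2\big]+\frac1{M^2N_T}\sum_{i<j}E\big[N_iN_j(t_i-t_j)^2\big]\;} \tag{7}
$$

where

$$
V^*=\frac{C^2-P_T^2}{M}+\frac{(M-1)A^2}{MN_T}
$$

is the same for every design. The theorem can now be read from (7).

**Theorem 1** (CBC, Theorem 1). *Suppose $P_T>0$.*

*(a) Among all designs with real-valued allocation sizes, the variance expression (4) has minimum $V^*$. The minimum is attained by*

$$
q_{\mathrm{SIS1}}(\mathbf x)=\frac1C f(\mathbf x)\sqrt{\frac{s(\mathbf x)(1-s(\mathbf x))}{N_T}+s(\mathbf x)^2}, \tag{8}
$$

$$
N_i=N_T\frac{r(\mathbf X_i)}{\sum_{j=1}^M r(\mathbf X_j)},
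\qquad r=\sqrt{\frac{N_T(1-s)}{1+(N_T-1)s}}. \tag{9}
$$

*If every $r(\mathbf X_j)$ is zero, any split of the budget may be used.*

*(b) With (8) and (9), the estimator (1) is unbiased. The sizes may be rounded to positive integers by any rule that depends only on the inputs.*

*Proof.* By (7), $V\ge V^*$ for every design. The density (8) is $fh/C$, which is positive exactly where $sf>0$. Under this density, almost surely,

$$
c_i=C\qquad\text{and}\qquad a_i=C\,\frac{\sigma(\mathbf X_i)}{h(\mathbf X_i)}=C\,r(\mathbf X_i).
$$

Consequently, (9) gives $N_i=0$ only when $\sigma(\mathbf X_i)=0$, and it gives $t_i=\sum_ja_j/N_T$ whenever $N_i>0$. If all $r(\mathbf X_j)$ vanish, then all $t_i$ vanish under any split. Both sums in (7) are therefore zero, which proves (a). Part (b) is the calculation of the mean that precedes (4). ∎

The proof explains why $N_T$ appears in the optimal density and $M$ does not. Under every allocation, the diagonal of (5) charges input $i$ the variance $a_i^2/N_T$, which is what it would incur if it received the whole budget. The rest of the replication variance belongs to pairs of inputs. Its minimum over allocations has the same mean for every $q$, so it has no influence on the choice of density.

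### 3.3 Stochastic Importance Sampling Method 2

CBC's second estimator, $\hat P_{\mathrm{SIS2}}$, is (1) with $M=N_T$ and every $N_i=1$. Its optimal density needs no separate derivation.

**Theorem 2** (CBC, Theorem 2). *Suppose $P_T>0$.*

*(a) Among densities satisfying the support condition, $q_{\mathrm{SIS2}}=f\sqrt s\big/\int f\sqrt s$ minimizes the variance of $\hat P_{\mathrm{SIS2}}$.*

*(b) With this density, $\hat P_{\mathrm{SIS2}}$ is unbiased.*

*Proof.* The estimator averages independent copies of the estimator with one input and one run. Apply Theorem 1 with $M=N_T=1$, for which $h=\sqrt s$. ∎

### 3.4 Implementation Remarks

Identity (7) measures the cost of departing from the optimum. Call its two sums, with their coefficients, $D_1$ and $D_2$. Since $c_i=C\,q_{\mathrm{SIS1}}(\mathbf X_i)/q(\mathbf X_i)$,

$$
D_1=\frac{C^2}{M}\int_{\{q>0\}}\frac{(q_{\mathrm{SIS1}}-q)^2}{q}.
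$$

An inaccurate density, such as one built from a metamodel of $s$, thus costs a multiple of a chi-squared divergence, provided it satisfies the support condition. The term $D_2$ is the further cost of the allocation. For any such $q$, it vanishes when $N_i$ is proportional to $a_i$, which is Neyman's rule.

Like the original, Theorem 1 does not identify the best integer allocation. It does show that every integer design with $N_T$ runs has variance at least $V^*$. Conversely, using (8) and rounding (9) upward takes fewer than $N_T+M$ runs and gives variance at most $V^*$, because (4) is nonincreasing in each $N_i$.

## 4. BENCHMARK PROOFS

We compare Section 3.2 with two other routes, both of which also start from (4).

The first is the derivation laid out in CBC's Section 3.2. It has four stages:

1. Solve the constrained allocation problem for an arbitrary $q$ (their Lemma 1).
2. Substitute the solution and evaluate the expectation to obtain a functional of $q$ (their equation (11)).
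3. Minimize that functional over densities by the calculus of variations.
4. Substitute the minimizing density into the allocation.

The second is the shortest route we can assemble from the literature in Section 2. It carries out Stage 1 with the Cauchy–Schwarz inequality for sums, as in Stuart (1954). It carries out Stage 3 with the inequality for integrals, as in Chen and Choe (2019). This removes the calculus, but it retains the four stages, with two nested minimizations and an equality case for each.

In the present proof, the single expansion (5) does the work of Stages 1 and 2, and its diagonal produces the function $h$. Stage 3 reduces to writing a second moment as a squared mean plus a variance. Stage 4 remains as the check that $\sigma/h=r$. No allocation lemma or integral inequality is invoked, and global optimality and the exact excess variance come from the same formula.

The gain over the second route is naturally smaller than the gain over the first, since Lagrange's identity is one way to prove the Cauchy–Schwarz inequality. Our comparison rests on CBC's main text. We have not examined their online supplement or the proofs in Ko and Byon (2022).

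## 5. NUMERICAL EXAMPLE

The following example allows (7) to be checked by hand. Let $f$ be uniform on $[0,1]$, with $s=1/10$ on $[0,5/6]$ and $s=1$ on $(5/6,1]$. Take $M=2$ and $N_T=3$. On the two intervals, $(\sigma,h)$ equals $(3/10,\,1/5)$ and $(0,\,1)$, respectively. Hence $P_T=A=1/4$, $C=1/3$, and $V^*=5/144$. The density $q_{\mathrm{SIS1}}$ gives each interval probability $1/2$.

Table 1 evaluates four designs in two ways. The direct calculation adds the replication variance, $M^{-2}\sum_iE[a_i^2/N_i]$, to the input variance, $\operatorname{var}[b_1]/M$.

*Table 1. Exact values of $V$, in units of $1/2880$*

| Density | Allocation | Direct calculation | $V^*+D_1+D_2$ | $V$ |
|---|---|---|---|---|
| $f$ | $(1,2)$ | $81+162$ | $100+128+15$ | $243$ |
| $f$ | $N_i\propto a_i$ | $66+162$ | $100+128+0$ | $228$ |
| $q_{\mathrm{SIS1}}$ | $(1,2)$ | $135+10$ | $100+0+45$ | $145$ |
| $q_{\mathrm{SIS1}}$ | $N_i\propto a_i$ | $90+10$ | $100+0+0$ | $100$ |

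## 6. SUMMARY

CBC's optimal density and real-valued allocation both follow from the identity (7). One family of squares vanishes when the weighted values $c_i$ are constant, and the other vanishes when the runs are divided in proportion to the weighted standard deviations $a_i$. The argument holds for every $M$ and $N_T$ whenever the failure probability is positive. It requires no smoothness, and it covers competing designs with infinite variance and inputs at which the outcome is certain.

## SUPPLEMENTARY MATERIALS

**S.1 Uniqueness.** *If a design has $V=V^*$, then $q=q_{\mathrm{SIS1}}$ almost everywhere, and (9) holds almost surely on the event that its denominator is positive.*

Both sums in (7) must vanish. The first gives $q=fh/C$ almost everywhere on $\{q>0\}$. On $\{q=0\}$, the support condition gives $fh=0$ almost everywhere. Hence $q=q_{\mathrm{SIS1}}$, and so $a_i=Cr(\mathbf X_i)$ almost surely.

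The second sum shows that, almost surely, the $t_i$ with $N_i>0$ share a value $t$. Then $a_i=tN_i$ for all $i$, including those with $N_i=0$. Summing gives $t=\sum_ja_j/N_T$. When this is positive, $N_i=a_i/t$, which is (9). ∎

**S.2 Different densities for different inputs.** *Suppose the $\mathbf X_i$ are drawn independently from densities $q_i$, each satisfying the support condition, and (1) uses the weights $f(\mathbf X_i)/q_i(\mathbf X_i)$. The minimum of (4) over this larger class is still $V^*$.*

Replace $q$ by $q_i$ in (2). The means (3) are unchanged, and the derivations of (4) and (7) did not require the inputs to have a common distribution. Hence $V\ge V^*$, with equality for the design in Theorem 1. ∎
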